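# The Attainable Weak Order of Conditionally Gaussian Schemes for Elliptic and Hypo-elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data augmentation for a discretely observed diffusion calls for transition kernels that can be both sampled and evaluated. Gaussian kernels qualify, but under state-dependent noise a single Gaussian kernel has weak order at most one. Higher order has therefore been sought outside the Gaussian class. We ask what can be achieved within it, by applying a fixed finite list of Gaussian kernels in rotation. The answer depends on the number $d_R$ of rough co-ordinates. Weak order two is always attainable, by an explicit scheme. If $d_R=1$ and the noise depends on the rough co-ordinate, order three is impossible, however long the list. If $d_R\ge2$, every order is attainable, for elliptic and hypo-elliptic models alike. In that case, for any prescribed $r$, a Markov chain with $M$ Gaussian steps reproduces the transition density up to $\mathcal O(M^{-r})$.

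## 1 Introduction

This paper concerns the time-discretisations behind likelihood-based inference for Stochastic Differential Equations (SDEs). Given a standard $d_R$-dimensional Brownian motion $B$, consider

$$dX_{R,t}=V_{R,0}(X_t)\,dt+V_R(X_t)\,dB_t,\qquad dX_{S,t}=V_{S,0}(X_t)\,dt.\tag{1.1}$$

The rough component $X_R$ lies in $\mathbb R^{d_R}$, the smooth component $X_S$ lies in $\mathbb R^{d_S}$, and $d=d_R+d_S$. The elliptic case is $d_S=0$.

When observations are a fixed time $\Delta$ apart, data augmentation replaces the transition density $p^X_\Delta$ by a convolution of $M$ simpler kernels. Gaussian kernels are the usual choice, being easy to sample and to evaluate. For the Euler–Maruyama kernel and elliptic models the bias is $\mathcal O(M^{-1})$ (Gobet and Labart, 2008).

Iguchi, Beskos and Graham (2022) improve on this by leaving the Gaussian class. They obtain three objects: a weak second order sampling scheme with an intractable density, a closed-form proxy for that density which can be negative, and a positive proxy which is not normalised. For elliptic models both proxies have bias $\mathcal O(M^{-2})$. Their work prompts a question: *is it necessary to leave the Gaussian class at all?* Data augmentation does not require the $M$ kernels to be identical. We therefore let finitely many Gaussian kernels alternate, and determine which orders they can reach.

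The closest earlier result is that of Li, Lu, Mattingly and Wang (2021, Proposition 3.1), who show that one Gaussian kernel cannot have order two for a scalar SDE with non-constant noise. They reach order two for elliptic models with a mixture of $3^d$ Gaussians. Anderson and Mattingly (2011) reach order two with two conditionally Gaussian stages. Their second stage also depends on the starting point of the first, so the stages do not form a Markov chain.

Other high order samplers are non-linear in the driving variates (Kloeden and Platen, 1992; Ninomiya and Victoir, 2008; Abdulle et al., 2012). Arbitrary order is also available through signed combinations of schemes (Talay and Tubaro, 1990; Alfonsi and Bally, 2021), or through Gaussian densities multiplied by polynomials (Iguchi and Yamada, 2021; Iguchi and Beskos, 2025). These are not probability kernels. For splitting methods with positive time steps there is a classical barrier at order two (Sheng, 1989; Suzuki, 1991). Since covariance matrices are positive, one might expect the same barrier here. It does hold for one rough co-ordinate, and it fails for two or more.

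We prove the following.

**(a)** In every dimension there is an explicit list of Gaussian kernels with weak order two.

**(b)** If $d_R=1$ and the noise depends on $X_R$, no list has weak order three.

**(c)** If $d_R\ge2$, there are lists of every weak order.

**(d)** If $d_R\ge 2$, for every $r$ there is a list whose density bias is $\mathcal O(M^{-r})$, in supremum norm and in total variation.

All four results cover both elliptic and hypo-elliptic models. Parts (c) and (d) are existence results.

Section 2 defines the schemes and gives the second order construction. Section 3 reduces the order conditions to a factorisation problem. Section 4 states the main results and Section 5 concludes. Proofs are in the Supplementary Material.

**Notation.** We write $C_b^\infty$ (resp. $C_p^\infty$) for the smooth functions that are bounded (resp. of polynomial growth) together with all their derivatives. We set $V_0=(V_{R,0},V_{S,0})$, $a=V_RV_R^\top$ and $J=\partial_{x_R}V_{S,0}$. The generator and semigroup of (1.1) are $L$ and $P_t$. For a symmetric matrix $u$ we write $u[\xi]=\xi^\top u\xi$. For symmetric $d_R\times d_R$ matrix functions $u,v$ we define the cubic form

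$$(u\triangleright v)(\xi)=\sum_{1\le i,l,m,n\le d_R}u^{il}\,(\partial_lv^{mn})\,\xi_i\xi_m\xi_n .$$

## 2 Gaussian schemes for elliptic & hypo-elliptic diffusions

### 2.1 Conditions on the diffusion class

Two conditions are in force throughout.

**(H1)** $V_R\in C_b^\infty$, and $V_0$ is smooth with bounded derivatives of all orders $\ge1$.

**(H2)** There is $\kappa>0$ such that, for all $x$,

$$\Sigma(x):=\begin{bmatrix}a&\tfrac12aJ^\top\\ \tfrac12Ja&\tfrac13JaJ^\top\end{bmatrix}\ge\kappa I .$$

The matrix $\Sigma$ is the normalised covariance of the local Gaussian scheme in Iguchi et al. (2022), and (H2) is a uniform version of their non-degeneracy conditions. For $d_S=0$ it is uniform ellipticity. The drift may grow linearly, so Langevin-type models with $V_{S,0}(x)=x_R$ are included. Statistical parameters are held fixed and suppressed.

### 2.2 Gaussian cycles

A *Gaussian step* is a family of kernels

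$$G_h(x,\cdot)=\mathscr N\big(x+h\,b(x,h),\;h\,C(x,h)\big),\qquad 0<h\le1 .$$

Here $b$ and $C$ are smooth on $\mathbb R^d\times[0,1]$, they and their derivatives grow at most polynomially in $x$ uniformly in $h$, and $C(x,h)$ is positive definite for $h>0$. Smoothness at $h=0$ rules out coefficients that oscillate on a scale shrinking with $h$.

A *Gaussian cycle of length $k$* is a composition $Q_h=G^1_h\cdots G^k_h$ of Gaussian steps, with $G^1_h$ taken first and $k$ independent of $h$. It has *weak order $p$* if for each $\varphi\in C_p^\infty$ there are constants $C,q$ with

$$|Q_h\varphi(x)-P_h\varphi(x)|\le C(1+|x|^q)\,h^{p+1}.\tag{2.1}$$

For $p=2$ this is Criterion (ii) of Iguchi et al. (2022). Their other two criteria, explicit sampling and existence of a density, hold for every cycle once its coefficients are given.

By Taylor's formula, $G_h\varphi$ and $P_h\varphi$ expand to any order in $h$, with differential operators as coefficients and remainders of polynomial growth. So (2.1) holds exactly when the formal series of $Q_h$ agrees with $e^{hL}$ through the term in $h^p$.

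**Proposition 2.1.** *Suppose that a cycle has weak order two. Then $C_j(x,0)=\mathrm{diag}(u_j(x),0)$ for $d_R\times d_R$ matrices $u_j\ge0$ satisfying*

$$\sum_j u_j=a,\qquad \sum_{i<j}u_i\triangleright u_j=\tfrac12\,a\triangleright a.\tag{2.2}$$

*If the cycle has length one, then $a$ does not depend on $x_R$.*

For $d=1$ the last assertion is the result of Li et al. (2021).

### 2.3 An explicit second order scheme

We first solve (2.2), using the rotating perturbations of Nash (1954). Let $\nu=\binom{d_R+2}{3}$ and $k=16\nu$. Choose unit vectors $e_1,\dots,e_\nu\in\mathbb R^{d_R}$ such that the $(e_m\cdot\xi)^3$ form a basis of the cubic forms, and write

$$\tfrac k2\,a\triangleright a=\sum_mf_m(x)\,(e_m\cdot\xi)^3 .$$

Let $K=1+\max_m\|f_m\|_\infty$ and $\lambda=2K/\kappa^2$. For each $m$ and each sign put

$$(A,B)=\sqrt{\tfrac{K\pm f_m}{4\lambda}}\;\big(\cos(\lambda e_m\cdot x_R),\ \pm\sin(\lambda e_m\cdot x_R)\big),$$

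and form the block of eight matrices $(A,B,-A,-B,-A,-B,A,B)\,e_me_m^\top$. Let $w_1,\dots,w_k$ be these $2\nu$ blocks placed end to end, and set

$$u_j=(a+w_j)/k .$$

Then $u_j\ge\kappa I/(2k)$.

Next let $L_j=k^{-1}V_0\cdot\partial+\frac12u_j[\partial_{x_R}]$. Write $\odot$ for the product of operators computed as if their coefficients were constant, and define

$$\mathcal R=\tfrac12L^2-\sum_{i<j}L_iL_j-\tfrac12\sum_jL_j\odot L_j.\tag{2.3}$$

We show in Section A that $\mathcal R=\beta\cdot\partial+\frac12\varrho[\partial]$, with $\varrho_{SS}=0$ and $\varrho_{RS}$ bounded. The scheme is

$$G^j_h(x,\cdot)=\mathscr N\big(x+\tfrac hkV_0,\ \mathrm{diag}(hu_j,K'h^3I)\big),\qquad j<k,$$

$$G^k_h(x,\cdot)=\mathscr N\left(x+\tfrac hkV_0+h^2\beta,\ \begin{bmatrix}h\{u_k+\chi(h\varrho_{RR})\}&h^2\varrho_{RS}\\ h^2\varrho_{SR}&K'h^3I\end{bmatrix}\right).\tag{2.4}$$

Here $K'$ is a large constant. The map $\chi$ on symmetric matrices is smooth, compactly supported, equal to the identity near $0$, and bounded in norm by $\kappa/(4k)$.

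**Proposition 2.2.** *Scheme (2.4) is a Gaussian cycle of weak order two.*

**Remark 2.1.** Any uniformly positive definite $C_b^\infty$ solution of (2.2) can be used in (2.4), with $\chi$ and $K'$ adjusted. If $d_R=1$ and $\sup a/\inf a<e^{\pi/2}$, two steps suffice. Place the variances on a logarithmic spiral, $(u_1,u_2)=Re^{\phi}(\cos\phi,\sin\phi)$. As $\phi$ runs over $(0,\pi/2)$, the sum $u_1+u_2$ increases from $R$ to $Re^{\pi/2}$. So for a suitable $R$, the equation $u_1+u_2=a(x)$ determines $\phi(x)$ in a compact subinterval. Differentiation in $x_R$ gives $u_1u_2'=\frac12aa'$.

## 3 Small time expansion of a cycle

### 3.1 Background material

Set $D=(h\partial_{x_R},h^2\partial_{x_S})$ and $H=\mathrm{diag}(h^{1/2}I_{d_R},h^{3/2}I_{d_S})$. A *symbol* is a formal series

$$F=\sum_{m\ge0,\ |\alpha|\ge1}f_{m,\alpha}(x)\,h^m\xi^\alpha,\qquad f_{m,\alpha}\in C_p^\infty,\quad \xi\in\mathbb R^d.$$

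The *level* of $h^m\xi^\alpha$ is $m+|\alpha|-1$. We write $\mathcal S_n$ for the symbols containing only levels $\ge n$.

Colons around a series mean that $\xi^\alpha$ is replaced by $D^\alpha$, placed to the right of its coefficient. We set $\mathrm{Op}\,F=h^{-1}{:}F{:}$. For $F\in\mathcal S_n$ this is a formal series of differential operators divisible by $h^n$.

Leibniz's rule gives $[\mathrm{Op}\,F,\mathrm{Op}\,G]=\mathrm{Op}\,[F,G]$, where

$$[F,G]=h^{-1}\sum_{\gamma\ne0}\tfrac1{\gamma!}\big(\partial_\xi^\gamma F\,D^\gamma G-\partial_\xi^\gamma G\,D^\gamma F\big).$$

No negative power of $h$ occurs, and $[\mathcal S_m,\mathcal S_n]\subset\mathcal S_{m+n}$. At $h=0$ the bracket becomes

$$\{F,G\}=\partial_{\xi_R}F\cdot\partial_{x_R}G-\partial_{\xi_R}G\cdot\partial_{x_R}F.\tag{3.1}$$

The Baker–Campbell–Hausdorff product $F*G=F+G+\frac12[F,G]+\cdots$ makes $\mathcal S_1$ a group. The inverse of $F$ is $-F$, and $e^{\mathrm{Op}F}e^{\mathrm{Op}G}=e^{\mathrm{Op}(F*G)}$.

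**Lemma 3.1.** *(i) There is a bijection $\ell$ of $\mathcal S_1$ such that ${:}e^{W/h}{:}=e^{\mathrm{Op}\,\ell(W)}$. Both $\ell$ and $\ell^{-1}$ are the identity plus a series of $r$-linear differential expressions, $r\ge2$. These contain no negative power of $h$, and the level of each is at least the sum of the levels of its arguments. At $h=0$ the levels add exactly, and each $r$-linear term contains $r-1$ derivatives in $x$, all in rough directions.*

*(ii) Let $T=V_{S,0}\cdot\partial_{x_S}$. Then $e^{hL}=e^{hT}e^{\mathrm{Op}F^X}$ for some $F^X\in\mathcal S_1$. At $h=0$, the coefficients of $F^X$ lie in $C_b^\infty$ and its level-one part is $\frac12\Sigma[\xi]$.*

Consider the Gaussian step with mean $x+(h\mu_R,h^2\mu_S)$ and covariance $HuH$, where $\mu$ and $u$ depend on $(x,h)$. Its moment generating function shows that its formal series is ${:}e^{c/h}{:}$, where

$$c=\tfrac12u[\xi]+h\,\mu\cdot\xi.\tag{3.2}$$

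A list $c=(c_1,\dots,c_k)$ of such steps thus has series $e^{\mathrm{Op}\,\Pi(c)}$, with

$$\Pi(c)=\ell(c_1)*\cdots*\ell(c_k).$$

### 3.2 Factorisation of the leading terms

Fix $p\ge1$. Let $\mathfrak p_n$ be the space of forms of degree $n+1$ in $\xi$ with coefficients in $C_b^\infty$. Give $\mathfrak p=\mathfrak p_1\oplus\dots\oplus\mathfrak p_p$ the $C_b^\infty$ topology and the bracket (3.1), with levels above $p$ discarded. Setting $h=0$ in $\Pi$ defines maps $\Pi_0:\mathfrak p_1^k\to\mathfrak p$.

We call $c\in\mathfrak p_1$ *positive* if $c\ge\eta|\xi|^2$ for some constant $\eta>0$. A list is positive if all its entries are.

**Theorem 3.1.** *Let $d_R\ge2$, and let $F\in\mathfrak p$ have positive level-one part. Then $F=\Pi_0(c)$ for some positive list $c$. The list can be chosen so that the derivative $d\Pi_0(c)$ has a right inverse which is a differential operator with coefficients in $C_b^\infty$.*

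In probabilistic terms, the leading parts of the cumulants of orders $3,\dots,p+1$ can be prescribed freely, with either sign. The mechanism needs two directions. The covariances oscillate in a rough direction $\omega$, while almost all of the noise goes in a direction orthogonal to $\omega$. The position along $\omega$ then acts as a memory, at little cost in variance.

## 4 Analytic results for data augmentation

### 4.1 A single rough co-ordinate

**Theorem 4.1.** *Let $d_R=1$, and suppose that $\partial_{x_R}a$ does not vanish identically. Then no Gaussian cycle, of any length, has weak order three.*

Together with Proposition 2.2, this shows that the best order in this class is exactly two.

**Remark 4.1.** The proof turns the order conditions into a Riccati inequality along the $x_R$-axis which has no non-zero global solution. The device is that of Hopf (1948). It uses accuracy at all starting points, and makes no claim about accuracy on a bounded interval only.

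### 4.2 Two or more rough co-ordinates

**Theorem 4.2.** *Let $d_R\ge2$. For every $p\ge1$ there is a Gaussian cycle of weak order $p$.*

For a cycle of length $k$, let $M=kN$ and $h=\Delta/N\le1$. Let $\bar p^{(M)}_\Delta(x,\cdot)$ be the density of $Q_h^N(x,\cdot)$. It is obtained by integrating a product of $M$ Gaussian densities over $M-1$ imputed points.

**Theorem 4.3.** *Let $d_R\ge2$ and $r\in\mathbb N$. There is a Gaussian cycle with the following property. For every $\Delta>0$ and every compact $\mathcal K\subset\mathbb R^d$ there is $C$ such that, for all $x\in\mathcal K$ and all $M$ as above,*

$$\sup_y\big|p^X_\Delta(x,y)-\bar p^{(M)}_\Delta(x,y)\big|+\int\big|p^X_\Delta(x,y)-\bar p^{(M)}_\Delta(x,y)\big|\,dy\le\frac C{M^r}.$$

**Remark 4.2.** Theorem 4.3 of Iguchi et al. (2022) gives $r=2$, for elliptic models and an unnormalised kernel. The result above gives every $r$, includes hypo-elliptic models, and uses Gaussian probability kernels. Their bound is uniform in $x$ and carries a Gaussian factor in $y-x$, which ours does not.

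**Remark 4.3.** Appending an independent Brownian co-ordinate to a model with $d_R=1$ preserves (H1) and (H2). So one auxiliary latent co-ordinate removes the barrier of Theorem 4.1.

## 5 Conclusions

Suppose that the noise depends on the rough component. The largest weak order of a Gaussian cycle is then as follows.

| | one kernel | finitely many kernels |
|---|---|---|
| $d_R=1$ | 1 | 2 |
| $d_R\ge2$ | 1 | unbounded |

The order-two scheme is explicit. The higher order schemes come from an implicit function theorem, and we have no useful bounds on their lengths or error constants. We have run no numerical experiments and make no claim about efficiency at practical step sizes. For $d_R=1$ with $a$ independent of $x_R$, we have not determined whether order two can be exceeded.

---

# Supplementary Material

Section A proves the results of Section 2, and Section B proves Theorem 4.1. Section C derives Theorems 4.2 and 4.3 from Lemma 3.1 and Theorem 3.1, which are proved in Sections D and E.

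## A Proofs of Propositions 2.1 & 2.2

### A.1 Proof of Proposition 2.1

Let $L_j=b_j(x,0)\cdot\partial+\frac12C_j(x,0)[\partial]$. Then

$$G_h^j=1+hL_j+h^2\big(\tfrac12L_j\odot L_j+\widetilde L_j\big)+\mathcal O(h^3),$$

where $\widetilde L_j$ has order at most two. Weak order one means $\sum_jL_j=L$. Since $C_j(x,0)\ge0$, this forces $C_j(x,0)=\mathrm{diag}(u_j,0)$ and $\sum_ju_j=a$.

Weak order two means, in addition, that $\sum_j\widetilde L_j=\mathcal R$, with $\mathcal R$ defined as in (2.3). We have

$$\mathcal R=\tfrac12(L^2-L\odot L)-\sum_{i<j}(L_iL_j-L_i\odot L_j).$$

Summing over repeated co-ordinate indices,

$$L_iL_j-L_i\odot L_j=\tfrac12(u_i\triangleright u_j)(\partial)+u_i^{lm}(\partial_lb_j^n)\partial_m\partial_n+\tfrac12(L_iu_j^{mn})\partial_m\partial_n+(L_ib_j^n)\partial_n.\tag{A.1}$$

The same formula applies to $L^2-L\odot L$. So the third order part of $\mathcal R$ vanishes exactly when the second identity in (2.2) holds.

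Now let $k=1$, so that $a\triangleright a=0$. Fix $x_S$ and regard $g=a^{-1}$ as a function of $x_R$. Substituting $\eta=a\xi$ gives $(\eta\cdot\partial g)[\eta]=0$. Hence $g(x+t\eta)[\eta]$ is constant in $t$.

Given $x$ and $x'$, put $y=x+t\eta$ and $\eta_t=(y-x')/t$. Then $g(y)[\eta]=g(x)[\eta]$ and $g(y)[\eta_t]=g(x')[\eta_t]$. As $t\to\infty$ we have $\eta_t\to\eta$, and $g$ is bounded. Therefore $g(x)=g(x')$. ∎

### A.2 Proof of Proposition 2.2

The scalars $(g_1,\dots,g_8)=(A,B,-A,-B,-A,-B,A,B)$ satisfy $\sum g_j=\sum jg_j=0$. With a prime denoting $e_m\cdot\partial_{x_R}$,

$$\sum_{i<j}g_ig_j'=2(AB'-BA')-(A^2+B^2)'=\pm\frac{K\pm f_m}2\mp\frac{f_m'}{4\lambda}.$$

The values for the two signs add up to $f_m$. Each block sums to zero, so the terms pairing different blocks cancel. Hence

$$\sum_{i<j}w_i\triangleright w_j=\sum_mf_m\,(e_m\cdot\xi)^3=\tfrac k2\,a\triangleright a .$$

Since $\sum w_j=\sum jw_j=0$, the cross terms between $a$ and the $w_j$ vanish as well. So $\sum u_j=a$ and

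$$\sum_{i<j}u_i\triangleright u_j=k^{-2}\Big(\tfrac{k(k-1)}2+\tfrac k2\Big)\,a\triangleright a=\tfrac12\,a\triangleright a.$$

By (A.1), $\mathcal R$ has order at most two and contains no second derivative purely in $x_S$. Its mixed coefficients are built from $a$, the $u_i$ and $J$, so they are bounded.

The last covariance in (2.4) equals

$$H\begin{bmatrix}u_k+\chi&\varrho_{RS}\\ \varrho_{SR}&K'I\end{bmatrix}H,$$

which is positive definite for large $K'$. Finally, $\widetilde L_j=0$ for $j<k$ and $\widetilde L_k=\mathcal R$. ∎

## B Proof of Theorem 4.1

Suppose that a cycle has order three, and let $u_j\ge0$ be as in Proposition 2.1. Fix $x_S$, and let a prime denote $\partial_{x_R}$. Put $v_j=\sum_{i>j}u_i$, so that $v_0=a$ and $v_k=0$.

**Step 1. Leading cumulants.** Let $m_1(y),\dots,m_4(y)$ be the first four cumulants of the final rough co-ordinate, given the state $y$ after step $j$. They have expansions in integer powers of $h$ with smooth coefficients. We claim that

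$$m_1=y_R+\mathcal O(h),\quad m_2=hv_j+\mathcal O(h^2),\quad m_3=h^2s_j+\mathcal O(h^3),\quad m_4=h^3w_j+\mathcal O(h^4),$$

where $s_k=w_k=0$ and

$$s_{j-1}=s_j+3u_jv_j',\qquad w_{j-1}=w_j+4u_js_j'+3u_jv_j'^2+6u_j^2v_j''.\tag{B.1}$$

We use backward induction. By the law of total cumulance, the third and fourth cumulants one step earlier are

$$\mathbb Em_3+3\,\mathrm{Cov}(m_1,m_2)+\mathrm{cum}_3(m_1),$$

$$\mathbb Em_4+4\,\mathrm{Cov}(m_1,m_3)+3\,\mathrm{Var}(m_2)+6\,\mathrm{cum}(m_1,m_1,m_2)+\mathrm{cum}_4(m_1).$$

Gaussian integration by parts shows that the joint cumulant of $f(y)$ and $n$ copies of $y_R$ is $(hu_j)^nf^{(n)}+\mathcal O(h^{n+1})$. Also $\mathrm{Var}f(y)=hu_jf'^2+\mathcal O(h^2)$, and any joint cumulant of $n\ge2$ smooth functions of $y$ is $\mathcal O(h^{n/2})$. These facts show that the $\mathcal O(h)$ part of $m_1$ does not contribute at leading order, and they give (B.1).

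For the diffusion, the formal series $\mathsf K=\log\mathbb E_xe^{zX_{R,t}}$ in $z$ solves $\partial_t\mathsf K=L\mathsf K+\frac12a\mathsf K'^2$. Comparing coefficients, the cumulants of orders two, three and four have leading terms $ha$, $\frac32h^2aa'$ and $h^3(3aa'^2+2a^2a'')$. Applying (2.1) to polynomials gives

$$s_0=\tfrac32aa',\qquad w_0=3aa'^2+2a^2a''.$$

Hence

$$w_0-4as_0'=5aa'^2-4(a^2a')'.\tag{B.2}$$

**Step 2. A sum of squares.** Summing (B.1) and using $\sum_{i<j}u_i=a-v_j-u_j$, we get

$$w_0-4as_0'=\sum_j\big\{3u_jv_j'^2+6u_j^2v_j''-12(v_j+u_j)(u_jv_j')'\big\}.$$

Put $\bar v_j=v_j+u_j/2$. The $j$-th summand equals $15u_jv_j'^2-12(u_j\bar v_jv_j')'$. So (B.2) becomes

$$12\,\Psi'=15\Big(\sum_ju_jv_j'^2-\tfrac13aa'^2\Big),\qquad \Psi:=\sum_ju_j\bar v_jv_j'-\tfrac13a^2a'.\tag{B.3}$$

Define

$$g=\frac{a'}a,\qquad z_j=v_j'-g\bar v_j,\qquad \gamma=\tfrac1{12}\sum_ju_j^3>0,\qquad \mathcal E=\sum_ju_jz_j^2+g^2\gamma .$$

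Integrating $t^2$ over the intervals $[v_j,v_{j-1}]$ gives $\sum_ju_j\bar v_j^2+\gamma=a^3/3$. Substituting $v_j'=z_j+g\bar v_j$ then yields

$$\Psi=\sum_ju_j\bar v_jz_j-g\gamma,\qquad \sum_ju_jv_j'^2-\tfrac13aa'^2=\mathcal E+2g\Psi .$$

The first identity and the Cauchy–Schwarz inequality give $\Psi^2\le a^3\mathcal E/3$.

**Step 3. The Riccati inequality.** Set $Y=a^{-5/2}\Psi$. By (B.3),

$$Y'=\tfrac54a^{-5/2}\mathcal E\ \ge\ \tfrac{15}4a^{-1/2}Y^2\ \ge\ c_0Y^2\qquad\text{on }\mathbb R,$$

with $c_0>0$ because $a$ is bounded. If $Y$ were positive somewhere, it would blow up at a finite point to the right. If it were negative somewhere, it would blow up to the left.

So $Y\equiv0$, and hence $\mathcal E\equiv0$. Since $\gamma>0$, we get $a'\equiv0$. This holds for every $x_S$, contrary to the hypothesis. ∎

## C Proofs of Theorems 4.2 & 4.3

### C.1 Proof of Theorem 4.2

**Step 1. Matching the symbols.** By Lemma 3.1(ii), (H2) and Theorem 3.1, there is a positive list $c^0$ with $\Pi_0(c^0)=F^X|_{h=0}$ in $\mathfrak p$. The right inverse of $d\Pi_0(c^0)$ also acts on forms with coefficients in $C_p^\infty$.

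Suppose that a list $c$ of the form (3.2) is polynomial in $h$, reduces to $c^0$ at $h=0$, and satisfies $\Pi(c)\equiv F^X$ modulo $h^m$ and $\mathcal S_{p+1}$. For $m=1$ the list $c^0$ does so. We improve $m$ to $m+1$ by two corrections.

First add $h^m\mu\cdot\xi$ to $c_k$. Modulo $h^{m+1}$, this changes $\Pi(c)$ by $h^m\mu\cdot\xi$ plus terms of degree at least two in $\xi$. Indeed, all other new terms are divisible by $h^m$ and have level greater than $m$. Choose $\mu$ to remove the part of the error at order $h^m$ that is linear in $\xi$.

Then add $h^mw_j$ to each $c_j$, with $w_j$ a quadratic form. Modulo $h^{m+1}$ and $\mathcal S_{p+1}$, this changes $\Pi(c)$ by $h^md\Pi_0(c^0)w$. The right inverse supplies a $w$ that removes the remaining error at order $h^m$.

After the steps $m=1,\dots,p$ we have

$$\Pi(c)\equiv F^X\pmod{\mathcal S_{p+1}}.\tag{C.1}$$

**Step 2. From symbols to kernels.** Let $u_j,\mu_j$ be the coefficients of $c_j$. Replace $u_j(x,h)$ by $u_j(x,0)+\chi\big(u_j(x,h)-u_j(x,0)\big)$, with $\chi$ a cut-off as in Section 2.3 of small enough norm. This leaves the Taylor series in $h$ unchanged, and keeps the eigenvalues of $u_j$ between two positive constants.

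Take the corresponding Gaussian steps, but start the first one from $\Phi_h(x)$ instead of $x$, where $\Phi$ is the flow of $T$. This is still a Gaussian step, because

$$\Phi_h(x)=x+h\Big(0,\int_0^1V_{S,0}(\Phi_{sh}(x))\,ds\Big).\tag{C.2}$$

The cycle has formal series $e^{hT}e^{\mathrm{Op}\,\Pi(c)}$. By (C.1) and Lemma 3.1(ii), this equals $e^{hL}$ modulo $h^{p+1}$. ∎

### C.2 Proof of Theorem 4.3

We use the cycle just built, with $p=4r+11d+4$.

**Step 1. A one-cycle estimate.** We claim that if $g$ is smooth and $|(H\partial)^\alpha g(y)|\le A(1+|y|)^n$ for $|\alpha|\le p$, then

$$|Q_hg(x)-P_hg(x)|\le CA\,h^{p/2}(1+|x|)^q,\tag{C.3}$$

where $C$ and $q$ depend on $n$ but not on $g$ or $h$.

Put $\varepsilon=\sqrt h$ and $Z^\varepsilon=H^{-1}(X_h-\Phi_h(x))$. By Brownian scaling, realise $X_h$ as the time-one value of (1.1) with coefficients $\varepsilon^2V_0$ and $\varepsilon V_R$. This value is smooth in $\varepsilon$ in every $L^s$, with bounds polynomial in $x$. At $\varepsilon=0$, the rough part of $X_h-\Phi_h(x)$ vanishes to first order and the smooth part to third order. So $Z^\varepsilon$ is smooth in the same sense, and $Z^0$ is Gaussian.

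For the cycle, the corresponding variable is $\widetilde Z^\varepsilon=\sum_j(\varepsilon\mu_j+u_j^{1/2}N_j)$. Here the $N_j$ are independent standard normal vectors, and the coefficients are evaluated at the successive states. It has the same properties.

For a test function $\psi$, Taylor's formula in $\varepsilon$ gives

$$\mathbb E\psi(Z^\varepsilon)=\sum_{j<p}\varepsilon^j\Lambda_j(\psi)+\mathcal O(\varepsilon^p),\qquad\Lambda_j(\psi)=\sum_{|\alpha|\le j}\mathbb E\big[\partial^\alpha\psi(Z^0)\,Y_{j,\alpha}\big].$$

The $Y_{j,\alpha}$ have all moments. The remainder is controlled by polynomial bounds on the derivatives of $\psi$ up to order $p$, times a polynomial in $|x|$. The same holds for $\widetilde Z^\varepsilon$, with functionals $\widetilde\Lambda_j$.

The formal moment generating function of $Z^\varepsilon$ is $\exp\{h^{-1}W(\Phi_h(x),\varepsilon z,h)\}$, with $W=\ell^{-1}(F^X)$. For $\widetilde Z^\varepsilon$, replace $F^X$ by $\Pi(c)$. A monomial of level $n$ enters the exponent with a factor $\mathcal O(\varepsilon^{n-1})$. By (C.1), each moment of $Z^\varepsilon$ therefore agrees with that of $\widetilde Z^\varepsilon$ up to $\mathcal O(\varepsilon^p)$. So $\Lambda_j=\widetilde\Lambda_j$ on polynomials for $j<p$.

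The Fourier transforms of these functionals are entire, because $Z^0$ and $\widetilde Z^0$ are Gaussian, and they have the same Taylor series. Hence $\Lambda_j=\widetilde\Lambda_j$. Taking $\psi(z)=g(\Phi_h(x)+Hz)$, with $h$ frozen inside $\psi$, proves (C.3).

**Step 2. Smoothing.** If $|f|\le1$, then $g=Q_hf$ satisfies the hypothesis of (C.3) with $A$ and $n$ independent of $f$ and $h$. To see this, differentiate the density of the first step, written in the variable $H^{-1}y$. Its covariance $u_1(\Phi_h(x),h)$ is bounded above and below, and its mean is $H^{-1}\Phi_h(x)+\varepsilon\mu_1(\Phi_h(x),h)$. By (C.2), all derivatives $(H\partial_x)^\alpha$, $|\alpha|\ge1$, of these two functions are polynomially bounded, uniformly in $h$.

**Step 3. Fourier inversion.** Let $\phi$ and $\bar\phi$ be the characteristic functions of $p^X_\Delta(x,\cdot)$ and $\bar p_\Delta^{(M)}(x,\cdot)$. Apply the identity

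$$Q_h^N-P_\Delta=\sum_{0\le j<N}P_{jh}(Q_h-P_h)Q_h^{N-j-1}$$

to $y\mapsto e^{i\eta\cdot y}$. For $j<N-1$ use Steps 1 and 2. For $j=N-1$ use (C.3) with $A=(1+|H\eta|)^p$. The moments of $X_t$ are bounded for $t\le\Delta$ and $x\in\mathcal K$, so

$$|\phi(\eta)-\bar\phi(\eta)|\le Ch^{p/2-1}(1+|H\eta|)^p .$$

The set $\{|H\eta|\le h^{-1/4}\}$ has volume at most $Ch^{-7d/4}$. The integral of $|\phi-\bar\phi|$ over it is thus at most $Ch^{p/4-1-7d/4}=Ch^{r+d}$.

Outside this set we bound the two functions separately. Conditioning on the penultimate state gives $|\bar\phi(\eta)|\le e^{-c_0|H\eta|^2}$. By (H2), Hörmander's condition holds. With (H1), this implies that the inverse Malliavin determinant of $X_\Delta$ has all moments, locally uniformly in $x$ (Kusuoka and Stroock, 1985; Nualart, 2006, Section 2.3). Integration by parts then gives $|\phi(\eta)|\le C_n|\eta|^{-n}$ for every $n$. Since $|\eta|\ge h^{-3/4}$ in this region, both integrals are smaller than any power of $h$.

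Fourier inversion now bounds the supremum by $Ch^{r+d}$. Finally,

$$\int|p_\Delta^X-\bar p_\Delta^{(M)}|=2\int(p_\Delta^X-\bar p_\Delta^{(M)})_+\le CN^dh^{r+d}+2\,\mathbb P(|X_\Delta|>N)\le CM^{-r}.\qquad∎$$

## D Proof of Lemma 3.1

(i) Let $F\in\mathcal S_1$. Then $e^{t\,\mathrm{Op}F}={:}\sigma_t{:}$, where $\sigma_t$ is the unique formal solution of

$$\partial_t\sigma=h^{-1}F(x,\xi+D,h)\,\sigma,\qquad\sigma_0=1 .$$

The series $e^{W_t/h}$ solves this equation provided that

$$\partial_tW=F\big(x,\ \xi+(\partial_{x_R}W,\,h\partial_{x_S}W)+D,\ h\big)\,1,\qquad W_0=0.\tag{D.1}$$

The operators substituted for the components of $\xi$ commute with one another.

The right side of (D.1) is $F$ plus terms containing at least one factor $W$. In such a term, each factor $\xi_i$ removed from $F$ is replaced either by a derivative of $W$ or by some $D_i$, and $D_i$ carries at least one power of $h$. So the level of the term is at least the sum of the levels of its factors.

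Picard iteration therefore solves (D.1) level by level, and expresses $W_1$ as $F$ plus multilinear terms of the stated kind. At $h=0$ the equation is $\partial_tW=F(x,\xi_R+\partial_{x_R}W,\xi_S,0)$, which gives the count of levels and derivatives. The map $F\mapsto W_1$ is inverted level by level, and the inverse $\ell$ inherits these properties.

(ii) Let $\tau=V_{S,0}\cdot\xi_S\in\mathcal S_0$ and $F^0=\frac12a[\xi_R]+hV_{R,0}\cdot\xi_R\in\mathcal S_1$. Then $hT=\mathrm{Op}\,\tau$ and $hL=hT+\mathrm{Op}\,F^0$. The series $U_t=e^{-thT}e^{thL}$ solves

$$\partial_tU_t=(\mathrm{Op}\,F^t)\,U_t,\qquad F^t=e^{-t\,\mathrm{ad}\,\tau}F^0\in\mathcal S_1 .$$

Each commutator with $hT$ raises the power of $h$ in the operator, so every coefficient of $F^t$ is a finite sum. The Magnus expansion gives $U_1=e^{\mathrm{Op}F^X}$, where $F^X$ is $\int_0^1F^t\,dt$ plus integrals of iterated brackets of the $F^t$.

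By (3.1), $F^t|_{h=0}=\frac12a[\xi_R+tJ^\top\xi_S]$. This form has coefficients in $C_b^\infty$, and its integral over $[0,1]$ is $\frac12\Sigma[\xi]$. ∎

## E Proof of Theorem 3.1

### E.1 Main argument

Let $\mathsf S\subset\mathfrak p$ be the set of all $\Pi_0(c)$, with $c$ a positive list of any length. Both $\mathsf S$ and its closure $\overline{\mathsf S}$ are semigroups under $*$. We first prove a density statement and then find an interior point, a strategy taken from geometric control (Krener, 1974; Jurdjevic and Kupka, 1981).

**Lemma E.1.** *If $d_R\ge2$, then $\overline{\mathsf S}$ contains every $F\in\mathfrak p$ whose level-one part is non-negative.*

The level-$n$ part of $\Pi_0(c)$ is homogeneous of degree $n$ in $c$ and contains $n-1$ derivatives. Its level-one part is $\sum_jc_j$. We can therefore write the derivative in divergence form,

$$\big(d\Pi_0(c)w\big)_n=\sum_{|\alpha|\le n-1}\partial_{x_R}^\alpha\big(\mathsf B_{n,\alpha}(x)\,w\big),\qquad1\le n\le p .$$

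The entries of the matrices $\mathsf B_{n,\alpha}$ are polynomials in $c$ and its derivatives. Stack them into one matrix $\mathsf B(x)$. Call $c$ *free at $y$* if $\mathsf B(y)$ is surjective, and *uniformly free* if $\mathsf B\mathsf B^\top$ is uniformly positive definite.

For a uniformly free list, a solution of $d\Pi_0(c)w=F$ is

$$w=\mathsf B^\top(\mathsf B\mathsf B^\top)^{-1}\iota F,\tag{E.1}$$

where $\iota F$ has $F_n$ in position $(n,0)$ and zero in the positions with $\alpha\neq0$. This algebraic inversion follows Nash (1956) and Gromov (1986).

**Lemma E.2.** *For each $\eta>0$ there is a positive, uniformly free list with $\sum_jc_j\le\eta|\xi|^2$.*

We also use the surjective form of the Nash–Moser theorem (Hamilton, 1982, Part III, Theorem 1.1.3). Let $\mathcal P$ be a smooth tame map from an open subset $\mathcal U$ of a tame Fréchet space into a tame Fréchet space. If $d\mathcal P$ has a smooth tame family of right inverses on $\mathcal U$, then $\mathcal P(\mathcal U)$ contains a neighbourhood of each of its points.

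The space $C_b^\infty(\mathbb R^d)$, graded by the $C^n$ norms, is tame. Indeed, the Littlewood–Paley decomposition realises it as a tame direct summand of the exponentially decreasing sequences in $C_b(\mathbb R^d)$. The positive, uniformly free lists of a given length form an open set $\mathcal U$. Both $\Pi_0$ and (E.1) are non-linear differential operators, so they are smooth and tame by the interpolation inequalities on $\mathbb R^d$. Hence $\Pi_0(\mathcal U)$ is open.

Now let $F$ be as in the theorem. Lemma E.2 gives $c^\circ\in\mathcal U$ with $F_1-\sum_jc_j^\circ\ge0$. By Lemma E.1 there are $G^{(i)}\in\mathsf S$ converging to $F*(-\Pi_0(c^\circ))$. Then

$$(-G^{(i)})*F\to\Pi_0(c^\circ).$$

So for large $i$ we have $(-G^{(i)})*F=\Pi_0(c'')$ with $c''\in\mathcal U$. Write $G^{(i)}=\Pi_0(c')$. The concatenated list $c=c'c''$ satisfies $\Pi_0(c)=F$.

On variations of $c''$ alone, $d\Pi_0(c)$ is $d\Pi_0(c'')$ followed by the derivative of left translation by $G^{(i)}$. The latter is the identity plus a nilpotent differential operator. Together with (E.1), this gives the required right inverse. ∎

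### E.2 Proof of Lemma E.1

If $c\in\mathfrak p_1$ is positive, the list of $N$ copies of $c/N$ has product $N\Pi_0(c/N)$, which tends to $c$. Hence $\overline{\mathsf S}$ contains all non-negative elements of $\mathfrak p_1$ and all their $*$-products. This settles $p=1$.

For $p\ge2$ we use induction on $p$, and it is enough to show that $\mathfrak p_p\subset\overline{\mathsf S}$. Indeed, the induction hypothesis gives $G^{(i)}\in\mathsf S$ converging to $F$ at all levels below $p$. Since $\mathfrak p_p$ is central, $G^{(i)}*(F_p-G^{(i)}_p)\to F$.

Powers of linear forms span all forms, and every $f\in C_b^\infty$ is a difference of $p$-th powers of positive $C_b^\infty$ functions. So it suffices to show that

$$\pm\rho(x)^pE^{p+1}\in\overline{\mathsf S},\qquad E=e\cdot\xi,\quad e\in\mathbb R^d,\quad 0\le\rho\in C_b^\infty .$$

Because $d_R\ge2$, there is a unit vector $\omega\in\mathbb R^{d_R}$ orthogonal to $e_R$. This is the only use of that hypothesis. Put $\Omega=\omega\cdot\xi_R$.

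**Step 1. A fast variable.** Let the coefficients also be trigonometric polynomials in an angle $\theta$, and define

$$\{F,G\}'=(\omega\cdot\partial_{\xi_R}F)\,\partial_\theta G-(\omega\cdot\partial_{\xi_R}G)\,\partial_\theta F,\qquad\{F,G\}_\lambda=\{F,G\}+\lambda\{F,G\}'.$$

Both are Lie brackets. Denote their products, truncated at level $p$, by $*'$ and $*_\lambda$. The substitution $\theta=\lambda\,\omega\cdot x_R$ carries $*_\lambda$ to $*$.

Let $\mathfrak c$ be the span of the products of $\Omega E$ or $E^2$ with $1$, $\cos\theta$ or $\sin\theta$. Since $\omega\cdot\partial_{\xi_R}E=0$,

$$\{\Omega E,E^n\sin\theta\}'=E^{n+1}\cos\theta,\qquad\{\Omega E,E^n\cos\theta\}'=-E^{n+1}\sin\theta,$$

$$\{\Omega E\cos\theta,E^p\sin\theta\}'-\{\Omega E\sin\theta,E^p\cos\theta\}'=E^{p+1}.$$

Thus any real multiple of $E^{p+1}$ is a sum of two iterated brackets, each of $p$ elements of $\mathfrak c$. After truncation at level $p$, such a bracket equals the corresponding iterated group commutator. So there is a list in $\mathfrak c$ whose $*'$-product is $\pm(p+1)^{-p}E^{p+1}$.

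**Step 2. Removing the oscillation.** Given a list, let $\mathcal A$ concatenate its $p+1$ translates under $\theta\mapsto\theta+2\pi i/(p+1)$, $0\le i\le p$. We iterate $\mathcal A$, as in concatenated dynamical decoupling (Khodjasteh and Lidar, 2005).

Take any list of quadratic forms of trigonometric degree at most one. Let $Z$ be its product under $*'$ or $*_\lambda$, and suppose that $Z$ is independent of $\theta$ at levels below $n$. After applying $\mathcal A$, those levels are multiplied by $p+1$, and level $n$ becomes the sum of the translates of $Z_n$. This sum is independent of $\theta$, because $Z_n$ has trigonometric degree at most $n\le p$. So after applying $\mathcal A^p$ the whole product is independent of $\theta$.

Let $(c_j)$ be the result of applying $\mathcal A^p$ to the list of Step 1. Its $*'$-product is $\pm E^{p+1}$.

**Step 3. Restoring positivity.** For $\eta>0$, choose $K$ so large that all the forms

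$$c_j^\eta=c_j+\eta\,\Omega^2+KE^2$$

are non-negative. This is possible because the $c_j$ contain no term in $\Omega^2$.

The form $E^2$ is central for $\{\cdot,\cdot\}'$. So the level-$p$ part $\Gamma_\eta(\xi)$ of the $*'$-product of $(c_j^\eta)$ does not depend on $K$, and $\Gamma_\eta\to\pm E^{p+1}$ as $\eta\to0$.

**Step 4. Scaling.** Consider the $*_\lambda$-product of the list $(\epsilon\rho\,c_j^\eta)$, with $\epsilon>0$. This list is again an image under $\mathcal A^p$, so the product is independent of $\theta$. Substituting $\theta=\lambda\,\omega\cdot x_R$ shows that it is a $*$-product of non-negative elements of $\mathfrak p_1$. It therefore lies in $\overline{\mathsf S}$.

Its level-$n$ part is $\epsilon^n$ times a polynomial in $\lambda$ of degree at most $n-1$, with fixed coefficients in $\mathfrak p_n$. For $n=p$ the coefficient of $\lambda^{p-1}$ is $\rho^p\Gamma_\eta$.

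Take $\epsilon=\lambda^{-(p-1)/p}$, so that $\epsilon^n\lambda^{n-1}=\lambda^{n/p-1}$. As $\lambda\to\infty$ the product tends to $\rho^p\Gamma_\eta$ in $\mathfrak p$. Letting $\eta\to0$ completes the proof. ∎

### E.3 Proof of Lemma E.2

We use lists of non-negative forms that are $2\pi$-periodic in $x_R$ and independent of $x_S$.

**Step 1. Reformulation.** Fix $y\in\mathbb R^{d_R}$. Let $\mathcal V_n$ be the span of the distributions $P(\xi)\,\partial^\alpha\delta_y(x_R)$, with $P$ a form of degree $n+1$ and $|\alpha|\le n-1$. Let $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_p$. A list $c$ of length $k$ is free at $y$ exactly when $d\Pi_0(c)$ maps $\mathcal V_1^k$ onto $\mathcal V$.

For $F\in\mathfrak p$, the operator $\mathrm{ad}\,F=\{F,\cdot\}$ acts nilpotently on the finite-dimensional space $\mathcal V$. With $\mathsf f(s)=(e^s-1)/s$, put

$$U(c)=\mathsf f\big(\mathrm{ad}\,\Pi_0(c)\big)\,d\Pi_0(c)\,\mathcal V_1^k .$$

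The first factor is invertible, so $c$ is free at $y$ exactly when $U(c)=\mathcal V$. The formula for the derivative of the exponential gives, for concatenated lists,

$$U(cc')=U(c)+e^{\mathrm{ad}\,\Pi_0(c)}\,U(c').\tag{E.2}$$

**Step 2. A maximal list.** Let $U^*$ be the span of all the $U(c')$, and choose $c$ with $\dim U(c)$ maximal. By (E.2), $e^{\mathrm{ad}\,\Pi_0(c)}U^*\subset U(c)$. Comparing dimensions gives $U(c)=U^*$.

Also by (E.2), $U^*$ is invariant under every $e^{\mathrm{ad}\,\Pi_0(c')}$. Take the one-entry list $c'=(tb)$ and differentiate at $t=0+$. This gives $\{b,U^*\}\subset U^*$ for all non-negative periodic $b\in\mathfrak p_1$, and by taking differences, for all periodic $b\in\mathfrak p_1$. The list $(0)$ shows that $\mathcal V_1\subset U^*$.

**Step 3. Generation.** Suppose that $\mathcal V_n\subset U^*$, with $n<p$. Encode $P\,\partial^\alpha\delta_y$ as the polynomial $\zeta^\alpha P(\xi)$, with the convention that $\zeta_j=0$ for smooth indices $j$. Then $\{\xi_i\xi_j,\cdot\}$ is multiplication by $\pi_{ij}=\zeta_i\xi_j+\zeta_j\xi_i$. The identity

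$$2\zeta_i\xi_j\xi_l=\pi_{ij}\xi_l+\pi_{il}\xi_j-\pi_{jl}\xi_i$$

shows that $U^*$ contains every generator of $\mathcal V_{n+1}$ with $\alpha\ne0$.

For $\alpha=0$, let $q$ be a constant quadratic form and $P$ a form of degree $n+1$. Let $\psi$ be periodic and equal to $x_1-y_1$ near $y$. Then

$$\{\psi q,P\delta_y\}=-\partial_{\xi_1}(qP)\,\delta_y .$$

The forms $\partial_{\xi_1}(qP)$ span all forms of degree $n+2$. Hence $\mathcal V_{n+1}\subset U^*$. By induction $U^*=\mathcal V$, so the maximal list is free at $y$.

**Step 4. Conclusion.** Freeness at $y$ is an open condition on $y$. By (E.2), it is preserved under concatenation on either side. Compactness of the torus thus gives a single list that is free everywhere, and hence uniformly free.

Adding a small multiple of $|\xi|^2$ to each entry makes the list positive and keeps it uniformly free. Finally, replacing $c$ by $tc$ multiplies $\mathsf B_{n,\alpha}$ by $t^{n-1}$. So the list can be scaled to make $\sum_jc_j$ as small as required. ∎

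## References

Abdulle, A., Cohen, D., Vilmart, G. and Zygalakis, K. C. (2012) High weak order methods for stochastic differential equations based on modified equations. *SIAM J. Sci. Comput.*, **34**, A1800–A1823.

Alfonsi, A. and Bally, V. (2021) A generic construction for high order approximation schemes of semigroups using random grids. *Numer. Math.*, **148**, 743–793.

Anderson, D. F. and Mattingly, J. C. (2011) A weak trapezoidal method for a class of stochastic differential equations. *Commun. Math. Sci.*, **9**, 301–318.

Gobet, E. and Labart, C. (2008) Sharp estimates for the convergence of the density of the Euler scheme in small time. *Electron. Commun. Probab.*, **13**, 352–363.

Gromov, M. (1986) *Partial Differential Relations*. Springer.

Hamilton, R. S. (1982) The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.*, **7**, 65–222.

Hopf, E. (1948) Closed surfaces without conjugate points. *Proc. Natl. Acad. Sci. USA*, **34**, 47–51.

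Iguchi, Y. and Beskos, A. (2025) A closed-form transition density expansion for elliptic and hypo-elliptic SDEs. arXiv:2502.07047.

Iguchi, Y., Beskos, A. and Graham, M. (2022) Parameter estimation with increased precision for elliptic and hypo-elliptic diffusions. arXiv:2211.16384.

Iguchi, Y. and Yamada, T. (2021) Operator splitting around Euler–Maruyama scheme and high order discretization of heat kernels. *ESAIM Math. Model. Numer. Anal.*, **55**, S323–S367.

Jurdjevic, V. and Kupka, I. (1981) Control systems subordinated to a group action: accessibility. *J. Differential Equations*, **39**, 186–211.

Khodjasteh, K. and Lidar, D. A. (2005) Fault-tolerant quantum dynamical decoupling. *Phys. Rev. Lett.*, **95**, 180501.

Kloeden, P. E. and Platen, E. (1992) *Numerical Solution of Stochastic Differential Equations*. Springer.

Krener, A. J. (1974) A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, **12**, 43–52.

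Kusuoka, S. and Stroock, D. (1985) Applications of the Malliavin calculus, Part II. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, **32**, 1–76.

Li, L., Lu, J., Mattingly, J. C. and Wang, L. (2021) Numerical methods for stochastic differential equations based on Gaussian mixtures. *Commun. Math. Sci.*, **19**. arXiv:1812.11932, whose numbering we follow.

Nash, J. (1954) $C^1$ isometric imbeddings. *Ann. of Math.*, **60**, 383–396.

Nash, J. (1956) The imbedding problem for Riemannian manifolds. *Ann. of Math.*, **63**, 20–63.

Ninomiya, S. and Victoir, N. (2008) Weak approximation of stochastic differential equations and application to derivative pricing. *Appl. Math. Finance*, **15**, 107–121.

Nualart, D. (2006) *The Malliavin Calculus and Related Topics*. Springer.

Sheng, Q. (1989) Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.*, **9**, 199–212.

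Suzuki, M. (1991) General theory of fractal path integrals with applications to many-body theories and statistical physics. *J. Math. Phys.*, **32**, 400–407.

Talay, D. and Tubaro, L. (1990) Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, **8**, 483–509.
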